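\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assm}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Recovery from Averages by Resampling:\\
An Elementary Proof of the Finite-Sample Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear interatomic potentials are trained on energies and forces, which reveal
a many-body potential only through sums over clusters of atoms. Torabi, Ho,
Ortner, and Qiu showed that truncated least squares recovers the potential with
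near-best accuracy once the number of observations exceeds their variation by a
logarithmic factor. Their proof invokes a general learning theorem, and the
standard direct proof needs a matrix concentration inequality. We give a
complete proof that needs neither. We write a power of the empirical mean of
random matrices as an average of products of resampled factors. Most factors
are independent of those before them, so a second-moment recursion bounds the
products. The argument covers both energy-only and combined observations under
the original sample conditions, with explicit constants.
\end{abstract}

\section{Introduction}
A linear machine learning interatomic potential of fixed correlation order
models the energy of a configuration as
\[
    E=\sum_{\bm z\in\cZ}V(\bm z),
\]
where $\cZ$ lists the clusters of the configuration and $V$ is sought in a
space of dimension $M$. Individual values of $V$ never appear in the training
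data. Torabi, Ho, Ortner, and Qiu~\cite{THOQ} asked how many energies and
forces are needed to recover $V$ from such sums. Their main theorem
\cite[\S3.3]{THOQ} states that $c\Lambda\log(2M/\epsilon)$ observations of
each type suffice, where $\Lambda$ is the weighted variation of that type. The
mean squared error of truncated least squares is then at most a constant times
the squared best-approximation error, plus a term of order $\epsilon$.

The difficulty in this theorem is to show that the empirical Gram matrix has no
small eigenvalue. We prove this from the identity
\begin{equation}\label{eq:idea}
    \Bigl(\frac1n\sum_{i=1}^nT_i\Bigr)^k
    =\frac1{n^k}\sum_{j_1,\dots,j_k=1}^nT_{j_k}\cdots T_{j_1},
\end{equation}
applied to i.i.d.\ perturbations $T_i$ of the identity matrix. Read a product
on the right one factor at a time. A factor with a new index is independent of
the previous ones, so only its second moment matters. A factor with a repeated
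index is bounded by its norm. If $k$ is a small fraction of $n$, repetitions
are rare enough that this crude bound suffices. No two factors ever have to be
commuted.

\paragraph{Related work}
The proof in~\cite{THOQ} applies the recovery theorem of Adcock, Cardenas, and
Dexter~\cite{ACD}, which is designed for nonlinear model classes. For a linear
space, the simplest earlier route that we know is that of Cohen, Davenport, and
Leviatan~\cite{CDL}: bound the Gram matrix by the matrix Chernoff inequality,
then split the error according to whether this bound holds. See~\cite{CS4ML}
for several observation types. We keep their splitting, with the truncation used
in~\cite{ACD}, and replace the concentration step.

The standard proofs of that step each require an inequality from matrix
analysis to handle noncommutativity. This is the Golden--Thompson inequality
in~\cite{AW,Oliveira}, Lieb's concavity theorem in~\cite{Tropp12,Tropp26}, and
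a mean value trace inequality in~\cite{MJCFT}. The elementary treatment
in~\cite{Tropp15} combines symmetrization with a matrix Khintchine inequality,
derived from an arithmetic--geometric mean inequality for traces, and needs a
further step to obtain tail bounds. Our proof has no counterpart to these
ingredients. It uses the spectral theorem and the inequalities of Jensen and
Markov.

Both of its ideas have precedents. Expanding a power into words with few
repeated letters is familiar from random Cayley graphs, in the work of Alon and
Roichman~\cite{AR} and, closest in spirit, Pak's analysis of lazy random walks
with few random generators~\cite{Pak}. The second-moment recursion for
\emph{independent} factors underlies the analysis of the randomized Kaczmarz
method~\cite{SV}; see also \cite[\S2.3]{HNTW}. Our contribution is to combine
the two into a lower tail bound for means of bounded positive semidefinite
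matrices. We are not aware of an earlier proof of this kind. The bound itself
is not new, as it follows from the matrix Bernstein inequality~\cite{Tropp12}.

\paragraph{Scope and limitations}
We prove both parts of the recovery theorem, after correcting a misprint in the
second (Remark~\ref{rem:misprint}). No result cited above is used in the proof.
Our tail bound is one-sided, and for a deviation $\delta$ its sample size
scales as $\delta^{-3}$ rather than the optimal $\delta^{-2}$. The theorem needs
only the lower tail at $\delta=1/3$. The loss therefore affects only the
absolute constant $c$, which~\cite{THOQ} leaves unspecified.

\paragraph{Outline}
Section~\ref{sec:form} fixes the observation model and the estimator.
Section~\ref{sec:theory} computes the expected loss, bounds the empirical Gram
matrix from below, and deduces the theorem.

\section{Background and Problem Formulation}\label{sec:form}
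We use the setting of~\cite{THOQ}. Throughout, $|\cdot|$ is the Euclidean norm,
and $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Statistical model}
A cluster of $\nu+1$ atoms in $\R^d$ is described by relative coordinates
$\bm z=(\bm z_1,\dots,\bm z_\nu)\in(\R^d)^\nu$. For a real function $u$ of
$\bm z$, put $Du:=\sum_{\ell=1}^\nu\nabla_{\bm z_\ell}u$. Given a list $\cZ$ of
$K$ clusters and a list $\cZ'$ of $K'$ clusters, the energy and force
observations of $u$ are
\[
    \cO_{\rm E}(u;\cZ):=\frac1{\sqrt K}\sum_{\bm z\in\cZ}u(\bm z),
    \qquad
    \cO_{\rm F}(u;\cZ'):=\frac1{\sqrt{K'}}\sum_{\bm z\in\cZ'}Du(\bm z).
\]

\begin{assm}[Sampling]\label{assm:model}
The integers $K,K',N,N'\geq1$ are fixed, and $\rho,\rho'$ are probability
measures on $(\R^d)^\nu$, with $\rho'$ invariant under $\bm z\mapsto-\bm z$.
The lists $\cZ_1,\dots,\cZ_N$ are i.i.d.\ with law $\rho^{\otimes K}$, and
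the lists $\cZ'_1,\dots,\cZ'_{N'}$ are i.i.d.\ with law
$(\rho')^{\otimes K'}$.
\end{assm}

In~\cite{THOQ} the two families are also independent of each other. We will not
need this.

\subsection{Linear approximation and least squares}
Call $u$ \emph{admissible} if it is $O(d)$-invariant, $u\in L^2(\rho)$, and
$Du\in L^2(\rho';\R^d)$. Let the target $V$ be admissible, and let $U_M$ be an
$M$-dimensional space of admissible functions. For weights
$w_{\rm E},w_{\rm F}>0$, define the empirical seminorm by
\[
    \|u\|_{N,N'}^2
    :=\frac{w_{\rm E}}N\sum_{\alpha=1}^N|\cO_{\rm E}(u;\cZ_\alpha)|^2
    +\frac{w_{\rm F}}{N'}\sum_{\beta=1}^{N'}|\cO_{\rm F}(u;\cZ'_\beta)|^2 .
\]
A \emph{least-squares estimator} $\widehat V^{\rm EF}$ is any measurable choice
of a minimizer of $\|V-W\|_{N,N'}$ over $W\in U_M$. The energy-only estimator
$\widehat V^{\rm E}$ is defined by taking $w_{\rm E}=1$ and omitting the force
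term. In that case no condition on derivatives is imposed.

Errors are measured by
\[
    \|u\|_{\rm E}^2:=\|u\|_{L^2(\rho)}^2+(K-1)\Bigl|\int u\,d\rho\Bigr|^2,
    \qquad
    \|u\|_{\rm EF}^2:=w_{\rm E}\|u\|_{\rm E}^2
        +w_{\rm F}\|Du\|_{L^2(\rho';\R^d)}^2 .
\]
We identify functions at distance zero in whichever of these is in use, so that
it is an inner-product norm. Such functions have the same observations almost
surely, and the identification can only lower $M$. The three \emph{variations}
are
\begin{gather*}
    \Lambda_{\rm E}
    :=\esssup_{\cZ}\sup_{0\neq u\in U_M}
      \frac{|\cO_{\rm E}(u;\cZ)|^2}{\|u\|_{\rm E}^2},\\
    \Lambda_{\rm E}^{\rm EF}
    :=\esssup_{\cZ}\sup_{0\neq u\in U_M}
      \frac{|\cO_{\rm E}(u;\cZ)|^2}{\|u\|_{\rm EF}^2},
    \qquad
    \Lambda_{\rm F}^{\rm EF}
    :=\esssup_{\cZ'}\sup_{0\neq u\in U_M}
      \frac{|\cO_{\rm F}(u;\cZ')|^2}{\|u\|_{\rm EF}^2}.
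\end{gather*}

\section{Theoretical results}\label{sec:theory}

\subsection{Population geometry}
The norms above are the mean squares of the observations. This computation is
from~\cite[\S3.1]{THOQ}, and we include it for completeness.

\begin{lemma}[Expected loss]\label{lem:population}
Under Assumption~\ref{assm:model}, every admissible $u$ satisfies
\[
    \E|\cO_{\rm E}(u;\cZ_1)|^2=\|u\|_{\rm E}^2,
    \qquad
    \E|\cO_{\rm F}(u;\cZ'_1)|^2=\|Du\|_{L^2(\rho';\R^d)}^2 .
\]
In particular, $\E\|u\|_{N,N'}^2=\|u\|_{\rm EF}^2$.
\end{lemma}

\begin{proof}
For i.i.d.\ square-integrable vectors $\xi_1,\dots,\xi_m$, we have
\[
    \tfrac1m\,\E|\xi_1+\dots+\xi_m|^2=\E|\xi_1|^2+(m-1)|\E\xi_1|^2 .
\]
Apply this to the values of $u$ on $\cZ_1$ and to those of $Du$ on $\cZ_1'$. In
the second case the mean is zero, because $u$ is even, $Du$ is odd, and $\rho'$
is symmetric.
\end{proof}

\subsection{Empirical Gram matrix}
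The next lemma is the main step. We will apply it to each observation type
separately, so we allow any mean $B\preceq I$.

\begin{lemma}[Lower tail by resampling]\label{lem:tail}
Let $n\geq1$, and let $X_1,\dots,X_n$ be i.i.d.\ symmetric $M\times M$ matrices
with $0\preceq X_i\preceq LI$ almost surely and $B:=\E X_1\preceq I$. Let
$\delta,p\in(0,1)$. If $n\geq12\,\delta^{-3}L\log(M/p)$, then with probability
at least $1-p$,
\begin{equation}\label{eq:tail}
    \frac1n\sum_{i=1}^nX_i\succeq B-\delta I .
\end{equation}
\end{lemma}

\begin{proof}
If $L\leq\delta$, then $B-\delta I\preceq0$ and \eqref{eq:tail} holds almost
surely. Assume $L>\delta$ and set
\[
    \eta:=\frac{\delta}{2L},\qquad
    q:=1+\eta\delta,\qquad
    k:=\Bigl\lceil\frac{\delta n}4\Bigr\rceil,\qquad
    T_i:=I+\eta(B-X_i).
\]
Then
\begin{equation}\label{eq:factor}
    \E T_i^2\preceq(1+\eta^2L)I,
    \qquad
    T_i^2\preceq(1+\eta^2L+2\eta)I\quad\text{almost surely}.
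\end{equation}
The first bound follows from $\E T_i^2=I+\eta^2(\E X_i^2-B^2)$ and
$\E X_i^2\preceq LB\preceq LI$. For the second, $\eta L\leq1$ gives
$0\preceq T_i\preceq(1+\eta b)I$ with $b:=\min\{1,L\}$, and we use $b\leq1$ and
$b^2\leq L$.

Draw $J_1,\dots,J_k$ uniformly from $\{1,\dots,n\}$, independently of each
other and of the $X_i$. Write $\E_J$ and $\E_X$ for the averages over the
indices and over the matrices. Fix a unit vector $x_0$ and put
\[
    x_t:=T_{J_t}x_{t-1},
    \qquad\text{so that}\qquad
    |x_t|^2=x_{t-1}^\top T_{J_t}^2\,x_{t-1},
    \qquad t=1,\dots,k .
\]
Hold the indices fixed. If $J_t\notin\{J_1,\dots,J_{t-1}\}$, then $T_{J_t}$ is
independent of $x_{t-1}$, and the first bound in \eqref{eq:factor} applies.
Otherwise we use the second. Thus
\[
    \E_X|x_t|^2\leq
    \Bigl(1+\eta^2L+2\eta\,\mathbf 1\bigl[J_t\in\{J_1,\dots,J_{t-1}\}\bigr]\Bigr)
    \,\E_X|x_{t-1}|^2 .
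\]
The last factor depends only on $J_1,\dots,J_{t-1}$. Given these indices, the
indicator has mean at most $(k-1)/n\leq\delta/4$. Since
$1+\eta^2L+\eta\delta/2=q$, averaging over the indices gives
$\E|x_t|^2\leq q\,\E|x_{t-1}|^2$. Hence $\E|x_k|^2\leq q^k$.

Let $\bar T:=\frac1n\sum_iT_i$. By \eqref{eq:idea}, $\bar T^kx_0=\E_Jx_k$, so
Jensen's inequality gives $\E|\bar T^kx_0|^2\leq q^k$. Summing over $x_0$ in
the standard basis of $\R^M$, we obtain
\[
    \E\tr\bar T^{2k}\leq Mq^k .
\]
If \eqref{eq:tail} fails, the symmetric matrix $\bar T$ has an eigenvalue
larger than $1+\eta\delta=q$, and then $\tr\bar T^{2k}>q^{2k}$. By Markov's
inequality, this has probability at most $Mq^{-k}$. Finally,
$\eta\delta\leq\frac12$ implies $\log q\geq\frac23\eta\delta=\delta^2/(3L)$.
Therefore $k\log q\geq\delta^3n/(12L)\geq\log(M/p)$, that is, $Mq^{-k}\leq p$.
\end{proof}

\subsection{Finite-sample recovery}
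We can now prove the theorem of~\cite{THOQ}, which is the case where the
truncation radius $\tau$ equals the norm of $V$. The truncation of the zero
function is understood to be zero.

\begin{theorem}[Finite-sample recovery]\label{thm:main}
Let Assumption~\ref{assm:model} hold, let $\epsilon\in(0,1)$, and set $c=324$.
\begin{enumerate}[(i)]
\item Suppose that $N\geq c\,\Lambda_{\rm E}\log(2M/\epsilon)$. For any
$\tau\geq\|V\|_{\rm E}$, the estimator
$\check V^{\rm E}:=\min\{1,\tau/\|\widehat V^{\rm E}\|_{\rm E}\}\,
\widehat V^{\rm E}$ satisfies
\[
    \E\|V-\check V^{\rm E}\|_{\rm E}^2
    \leq4\inf_{W\in U_M}\|V-W\|_{\rm E}^2+4\epsilon\tau^2 .
\]
\item Suppose that
\[
    N\geq c\,w_{\rm E}\Lambda_{\rm E}^{\rm EF}\log(2M/\epsilon)
    \qquad\text{and}\qquad
    N'\geq c\,w_{\rm F}\Lambda_{\rm F}^{\rm EF}\log(2M/\epsilon).
\]
For any $\tau\geq\|V\|_{\rm EF}$, the estimator
$\check V^{\rm EF}:=\min\{1,\tau/\|\widehat V^{\rm EF}\|_{\rm EF}\}\,
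\widehat V^{\rm EF}$ satisfies
\[
    \E\|V-\check V^{\rm EF}\|_{\rm EF}^2
    \leq4\inf_{W\in U_M}\|V-W\|_{\rm EF}^2+4\epsilon\tau^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (ii), dropping the label ${\rm EF}$ from the norm and the estimators.
Taking $w_{\rm E}=1$ and omitting every force term gives the proof of (i).

Identify $u\in U_M$ with its coefficient vector $\theta\in\R^M$ in a
$\|\cdot\|$-orthonormal basis, and define symmetric matrices by
\[
    \theta^\top X_\alpha\theta=w_{\rm E}|\cO_{\rm E}(u;\cZ_\alpha)|^2,
    \qquad
    \theta^\top X'_\beta\theta=w_{\rm F}|\cO_{\rm F}(u;\cZ'_\beta)|^2 .
\]
By the definition of the variations,
$0\preceq X_\alpha\preceq w_{\rm E}\Lambda_{\rm E}^{\rm EF}I$ and
$0\preceq X'_\beta\preceq w_{\rm F}\Lambda_{\rm F}^{\rm EF}I$ almost surely.
Lemma~\ref{lem:population} gives $\E X_1+\E X'_1=I$, so each mean is at most
$I$. Apply Lemma~\ref{lem:tail} to each family with $\delta=1/3$ and
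$p=\epsilon/2$, and add the two inequalities. On an event $\Omega$ of
probability at least $1-\epsilon$, we obtain
$\frac1N\sum_\alpha X_\alpha+\frac1{N'}\sum_\beta X'_\beta\succeq\frac13I$,
that is,
\begin{equation}\label{eq:stable}
    \|u\|^2\leq3\|u\|_{N,N'}^2\qquad\text{for all }u\in U_M .
\end{equation}

Let $W$ be the $\|\cdot\|$-orthogonal projection of $V$ onto $U_M$. By the
normal equations, $V-\widehat V$ is orthogonal to $U_M$ in the empirical
semi-inner product. Hence $\|\widehat V-W\|_{N,N'}\leq\|V-W\|_{N,N'}$, and on
$\Omega$ the bound \eqref{eq:stable} yields
\[
    \|V-\widehat V\|^2=\|V-W\|^2+\|\widehat V-W\|^2
    \leq\|V-W\|^2+3\|V-W\|_{N,N'}^2 .
\]
Truncation is the nearest-point projection onto the centered ball of radius
$\tau$, which contains $V$. Therefore
$\|V-\check V\|\leq\min\{\|V-\widehat V\|,2\tau\}$, and for every sample,
\[
    \|V-\check V\|^2
    \leq\|V-W\|^2+3\|V-W\|_{N,N'}^2+4\tau^2\,\mathbf 1_{\Omega^c}.
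\]
Take expectations and apply Lemma~\ref{lem:population} to the deterministic
function $V-W$.
\end{proof}

\begin{rem}[The printed form of part (ii)]\label{rem:misprint}
In~\cite{THOQ}, part (ii) is printed with the truncation ratio
$\|V\|_{\rm EF}/\|V\|_{\rm EF}$ and the remainder
$C\epsilon\|\widehat V^{\rm EF}\|_{\rm EF}^2$. Comparison with part (i) there,
and with the discussion after its proof, shows that one $V$ and one
$\widehat V^{\rm EF}$ have been interchanged. The correction is necessary. Let
$V$ be smooth and compactly supported with $\|V\|_{\rm EF}=1$, let it vanish on
an open set of positive $\rho$- and $\rho'$-measure, and take
$U_1=\operatorname{span}\{V\}$. For independent families, all sampled clusters
lie in that set with some probability $\pi\in(0,1)$. The estimator equal to
$sV$ on this event and to $V$ elsewhere minimizes the loss. Without truncation,
its mean squared error is $\pi(s-1)^2$. The printed remainder equals
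$C\epsilon$ off the event and has mean $C\epsilon(\pi s^2+1-\pi)$. For small
$\epsilon$ and large $s$, neither bounds the error.
\end{rem}

\begin{rem}[Random numbers of clusters]
The proof of Theorem~\ref{thm:main} uses only that the observations are linear,
that they are i.i.d.\ within each family, and that
$\E\|u\|_{N,N'}^2=\|u\|^2$. It therefore also covers the extension in
\cite[\S3.4]{THOQ} to random cluster counts of finite mean. Conditioning on the
counts gives Lemma~\ref{lem:population} with $K$ replaced by its mean in the
definition of $\|\cdot\|_{\rm E}$, and the rest is unchanged.
\end{rem}

\section{Conclusion and Future Work}
Finite-sample recovery from energies and forces follows from a second-moment
recursion and the orthogonality of least-squares residuals. The factor $\log M$
comes from summing the recursion over $M$ starting vectors, and the variation
sets the step size $\eta$. The weaker dependence on $\delta$ in
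Lemma~\ref{lem:tail} comes from bounding every repeated factor by its worst
case, which limits the products to length of order $\delta n$. It would be
interesting to know whether an equally simple treatment of repetitions gives
the optimal order $\delta^{-2}$.

\begin{thebibliography}{99}\small

\bibitem{CS4ML}
B.~Adcock, J.~M. Cardenas, and N.~Dexter,
\emph{CS4ML: A general framework for active learning with arbitrary data based
on Christoffel functions}, Adv. Neural Inf. Process. Syst., 36 (2023).

\bibitem{ACD}
B.~Adcock, J.~M. Cardenas, and N.~Dexter,
\emph{A unified framework for learning with nonlinear model classes from
arbitrary linear samples}, Proc. 41st ICML, PMLR 235 (2024), pp.~169--202.

\bibitem{AW}
R.~Ahlswede and A.~Winter,
\emph{Strong converse for identification via quantum channels},
IEEE Trans. Inform. Theory, 48 (2002), pp.~569--579.

\bibitem{AR}
N.~Alon and Y.~Roichman,
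\emph{Random Cayley graphs and expanders},
Random Structures Algorithms, 5 (1994), pp.~271--284.

\bibitem{CDL}
A.~Cohen, M.~A. Davenport, and D.~Leviatan,
\emph{On the stability and accuracy of least squares approximations},
Found. Comput. Math., 13 (2013), pp.~819--834; corrected version,
arXiv:1111.4422.

\bibitem{HNTW}
D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward,
\emph{Matrix concentration for products}, arXiv:2003.05437, 2020.

\bibitem{MJCFT}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp,
\emph{Matrix concentration inequalities via the method of exchangeable pairs},
Ann. Probab., 42 (2014), pp.~906--945.

\bibitem{Oliveira}
R.~I. Oliveira,
\emph{Sums of random Hermitian matrices and an inequality by Rudelson},
Electron. Commun. Probab., 15 (2010), pp.~203--212.

\bibitem{Pak}
I.~Pak,
\emph{Random walks on finite groups with few random generators},
Electron. J. Probab., 4 (1999), pp.~1--11.

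\bibitem{SV}
T.~Strohmer and R.~Vershynin,
\emph{A randomized Kaczmarz algorithm with exponential convergence},
J. Fourier Anal. Appl., 15 (2009), pp.~262--278.

\bibitem{THOQ}
T.~Torabi, C.~H. Ho, C.~Ortner, and R.~N. Qiu,
\emph{Recovering from averages: An inverse problem perspective on machine
learning interatomic potentials}, arXiv preprint, November 2026.

\bibitem{Tropp12}
J.~A. Tropp,
\emph{User-friendly tail bounds for sums of random matrices},
Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{Tropp15}
J.~A. Tropp,
\emph{The expected norm of a sum of independent random matrices: An elementary
approach}, arXiv:1506.04711, 2015.

\bibitem{Tropp26}
J.~A. Tropp,
\emph{Applied random matrix theory}, arXiv:2604.27119, 2026.

\end{thebibliography}
\end{document}
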